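# Gradient Clipping with Variance Bounded Only at the Optimum: Tight bias and critical thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the gradient variance is at most $\sigma^2$ everywhere, clipping at a threshold $c$ biases SGD by $\min\{\sigma,\sigma^2/c\}$ (Koloskova et al., 2023). On convex $L$-smooth losses, unclipped SGD needs the variance bound only at the optimum. We determine the bias of clipping under this weaker assumption, for every $c$.

From initial distance $R$, the formula holds with $\sigma$ replaced by $\sigma(1+LR/c)$, capped at the trivial level $LR$. No method that sees only the mean clipped gradient does better: we construct two planar problems with distant minimizers whose mean clipped gradients agree everywhere. For strongly convex objectives with condition number $\kappa$, the best error of such methods jumps from $R$ to the classical bias at a critical threshold. For $\kappa>2$, the stability threshold of clipped SGD is exactly $\kappa\sigma/2$. We also find the optimal bias among all methods that use clipped gradients. It is smaller, its critical threshold has order $\sqrt\kappa\,\sigma$, and it is attained by repeating a sample while its gradient is clipped.

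## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^d}\ \big\{f(x):=\mathbb E_\xi f_\xi(x)\big\},$$

where the losses $f_\xi$ are convex and smooth. Clipped SGD with threshold $c>0$ and step-size $\eta>0$ draws independent samples $\xi_t$ and iterates

$$x_{t+1}=x_t-\eta\,\mathrm{clip}_c(\nabla f_{\xi_t}(x_t)),\qquad \mathrm{clip}_c(u)=\min\{1,c/\|u\|\}\,u. \tag{1}$$

Its *fixed points* are the zeros of the mean clipped gradient

$$\Phi(x):=\mathbb E\,\mathrm{clip}_c(\nabla f_\xi(x)).$$

The threshold is often set by outside constraints, such as differential privacy (Abadi et al., 2016). Koloskova, Hendrikx and Stich (2023) therefore analyzed (1) for arbitrary $c$, aiming for the same assumptions as in the theory of ordinary SGD. With variance at most $\bar\sigma^2$ at every point, they found a tight bias of $\min\{\bar\sigma,\bar\sigma^2/c\}$ in gradient norm.

For convex losses, ordinary SGD needs less: a variance bound $\sigma^2$ at the optimum suffices (Bach and Moulines, 2011; Needell et al., 2014; Gower et al., 2019). The difference matters, since a uniform bound typically fails even for least squares. We ask how far the guarantees for clipping extend to this setting.

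Let $R$ bound the initial distance to the optimum, and define

$$\Lambda:=1+\frac{LR}{c},\qquad \beta:=\min\Big\{LR,\ \Lambda\sigma,\ \frac{(\Lambda\sigma)^2}{c}\Big\},\qquad \beta_0:=\min\Big\{LR,\ \frac{\Lambda\sigma^2}{c}\Big\}.$$

These satisfy $\beta_0\le\beta\le\Lambda\beta_0$. Our contributions are as follows.

- For convex objectives, the error floor of clipped SGD in function value is $\Theta(R\beta)$. The lower bound also holds for every method that sees only $\Phi$, with unlimited queries.
- For $\mu$-strongly convex objectives, let $\kappa=L/\mu$. Such methods make no progress below a threshold of order $\min\{\kappa\sigma,(\kappa\sigma^2LR)^{1/3}\}$. Above it, clipped SGD reaches distance $O(\sigma^2/(\mu c))$.
- For $\kappa>2$, clipped SGD is stable on all such problems if $c>\kappa\sigma/2$. It can diverge with arbitrarily small step-sizes if $c<\kappa\sigma/2$.
- Among all methods that query clipped gradients, the optimal floor is $\Theta(R\beta_0)$. A simple method with local steps attains it.

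**Table 1.** Worst-case bias, up to constants. The first row is a gradient norm. In the other rows the floor in function value is $R$ times the entry. The last column is the threshold needed for an error independent of $R$ on strongly convex objectives.

| Reference | Variance bound | Methods | Bias | Critical $c$ |
|---|---|---|---|---|
| Koloskova et al. (2023) | everywhere | clipped SGD | $\min\{\bar\sigma,\bar\sigma^2/c\}$ | none |
| Sections 2 and 3 | at the optimum | clipped SGD; methods that see only $\Phi$ | $\beta$ | $\kappa\sigma$ |
| Sections 2 and 4 | at the optimum | all methods using clipped gradients | $\beta_0$ | $\sqrt\kappa\,\sigma$ |

### 1.1 Main assumptions

**Assumption 1.1 (Convex smooth losses).** Each $f_\xi$ is convex with $L$-Lipschitz gradient, and $\nabla f=\mathbb E\nabla f_\xi$.

**Assumption 1.2 (Variance at the optimum).** The function $f$ has a minimizer $x^\star$ with $\mathbb E\|\nabla f_\xi(x^\star)\|^2\le\sigma^2$.

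Both assumptions hold throughout unless stated otherwise. We write $f^\star=f(x^\star)$ and $\bar x_T=\frac1T\sum_{t<T}x_t$, and assume $\|x_0-x^\star\|\le R$. *With projection* means that every iterate is projected onto the ball of radius $R$ around $x_0$. Hidden constants are universal.

**Classes of methods.** Methods may be randomized and may know all the parameters.

- An *aggregate method* depends on the problem only through the map $\Phi$. Examples are full-batch differentially private gradient descent, with any momentum or adaptive scaling applied after averaging.
- A *clipped-oracle method* may use the law of $\xi$ and all the maps $x\mapsto\mathrm{clip}_c(\nabla f_\xi(x))$. This class contains clipped SGD and the aggregate methods.

### 1.2 Related work

**Bias of clipping.** Chen et al. (2020) gave examples of non-convergence. Song et al. (2021) showed that clipping a generalized linear model amounts to modifying its convex loss, and that in general the clipped gradient need not be a gradient field. Koloskova et al. (2023) obtained the tight bias under a uniform variance bound, using one-dimensional examples. Liu (2025) refined the clipping error with directional moments. Nekrasova et al. (2026) treat affine heavy-tailed noise, and prove a lower bound for clipped SGD with a fixed threshold and deterministic step-sizes.

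**Noise assumptions.** A. Das et al. (2024) let the variance grow with the distance to the optimum, and choose a threshold that grows with the horizon and the initial distance. R. Das et al. (2023) use per-sample Lipschitz constants. Lobanov and Koloskova (2026) show that the bias can be avoided for overparameterized models.

Our assumptions give variance $O(\sigma^2+L^2R^2)$ on a ball of radius $R$. Inserting this into the uniform-variance bound yields nothing when $c\le LR$. To our knowledge, the tight bias in this range was not known.

**Modified methods.** Error feedback (Khirirat et al., 2023) shifts a gradient before clipping it. It uses a different oracle, so our lower bounds do not apply to it. The method of Section 4 borrows local steps from federated averaging (McMahan et al., 2017) and resembles an approximate stochastic proximal step (Asi and Duchi, 2019).

## 2 Convex Functions

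### 2.1 Lower bounds on the bias

**Theorem 2.1 (Aggregate methods).** *For all $L,\sigma,c,R>0$ there are two problems in dimension at most two, each with at most six losses, such that:*

1. *their mean clipped gradients $\Phi$ agree at every point;*
2. *their minimizers are $z$ and $-z$, with $\|z\|=R$;*
3. *both objectives are $\mu_0$-strongly convex, with $\mu_0=\beta/(6144R)$.*

*Consequently, on one of the two problems, the output $\hat x$ of any given aggregate method started at $x_0=0$ satisfies*

$$\mathbb E\|\hat x-x^\star\|\ge R,\qquad \mathbb E\|\nabla f(\hat x)\|\ge\mu_0R,\qquad \mathbb Ef(\hat x)-f^\star\ge\tfrac12\mu_0R^2. \tag{2}$$

*Proof sketch.* Give a fraction $p$ of the losses a gradient of size $s\approx\sigma/\sqrt p$ at the optimum, roughly along the first axis. At distance $R$ along this axis, these losses acquire a large gradient that is almost perpendicular to it. Clipping then shrinks their original component. This pushes the iterates outward with force of order $ps$.

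The perpendicular parts cancel in pairs. Convexity and smoothness force them to point inward, but only by an angle of order $c/(LR)$. The push therefore survives if $s\gtrsim c^2/(LR)$. It balances the clipped pull of a fraction $q\approx ps/c$ of steep quadratics, which contribute about $qLR^2$ to the error.

Three further losses make $\Phi$ an odd function, although the minimizer is not at the origin. The problem and its reflection then have the same $\Phi$. See Appendix C.2. ∎

**Theorem 2.2 (Clipped-oracle methods).** *Theorem 2.1 holds in dimension one with $\mu_0=\beta_0/(12R)$, for two problems that have the same law of $\xi$ and the same map $\mathrm{clip}_c(\nabla f_\xi(\cdot))$ for every $\xi$. Hence (2) holds with this $\mu_0$ for every clipped-oracle method.*

Clipped SGD uses individual samples, so it is not itself an aggregate method. For $c>LR/96$ we have $\beta\le97\beta_0$, and Theorem 2.2 covers it. For smaller thresholds we bound its trajectory directly.

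**Theorem 2.3 (Clipped SGD).** *Let $\sigma>0$ and $c\le LR/96$. There is a planar problem with $\|x_0-x^\star\|=R$ on which, with probability tending to one as $\eta\to0$, the iterates (1) satisfy*

$$\inf_{t\ge0}f(x_t)-f^\star=\Omega(R\beta)\qquad\text{and}\qquad\|x_t\|\to\infty .$$

**Relaxed smoothness.** Koloskova et al. (2023) use $(L_0,L_1)$-smoothness: $\|\nabla f(x)-\nabla f(y)\|\le(L_0+L_1\|\nabla f(x)\|)\|x-y\|$ whenever $\|x-y\|\le1/L_1$. If the losses satisfy only this condition in place of $L$-smoothness, the bias becomes exponential. In the worst case, every clipped-oracle method has

$$\mathbb E\|\nabla f(\hat x)\|\ge\tfrac14\min\{c,\sigma^2/c\}\,(e^{L_1R/2}-1). \tag{3}$$

### 2.2 Convergence results

**Theorem 2.4 (Convex case).** *Let $\eta\le1/(4L)$ and*

$$\varepsilon_T:=R\beta+\Lambda\Big(\frac{R^2}{\eta T}+\eta\sigma^2\Big).$$

*(a) With projection, clipped SGD satisfies $\mathbb Ef(\bar x_T)-f^\star=O(\varepsilon_T)$.*

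*(b) Without projection, $\min_{t<T}f(x_t)-f^\star=O(\varepsilon_T)$ with probability at least $3/4$.*

*(c) Every fixed point $x$ with $\|x-x^\star\|\le R$ satisfies $\|\nabla f(x)\|\le4\beta$.*

*Proof sketch.* Split each gradient into its value at the optimum and an increment. The outward push is at most $\sigma$ times the square root of the clipping probability. If that probability is well above $\sigma^2/c^2$, many increments are large. By co-coercivity, they provide an inward pull. Balancing the two effects gives Lemma A.1, from which the theorem follows. ∎

For $\sigma\le LR$, the tight floor has four regimes.

| Threshold | $c\le\sigma$ | $\sigma\le c\le\sqrt{\sigma LR}$ | $\sqrt{\sigma LR}\le c\le LR$ | $c\ge LR$ |
|---|---|---|---|---|
| Order of $R\beta$ | $LR^2$ | $\sigma LR^2/c$ | $\sigma^2L^2R^3/c^3$ | $\sigma^2R/c$ |

**Comparison to unclipped SGD.** As $c\to\infty$ we recover the usual rate $R^2/(\eta T)+\eta\sigma^2$.

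**Comparison to the deterministic case.** With exact gradients, the threshold enters only a term of order $T^{-2}$ (Koloskova et al., 2023, Theorem 2.3). Here the factor $\Lambda$ on the $T^{-1}$ term is necessary, even when $\sigma=0$.

To see this, take the loss $Lx^2/2$ with probability $q$, the zero loss otherwise, and $x_0=R$. The iterates stay in $[0,R]$, and $\mathbb E\bar x_T\ge R-\eta qT\min\{c,LR\}$. With $q=\min\{1,R/(2\eta T\min\{c,LR\})\}$, the expected error is at least $qLR^2/8=\Omega(\min\{LR^2,\Lambda R^2/(\eta T)\})$.

**Why two dimensions are needed.** Suppose the gradients of each loss lie on a line through the origin. This is so in dimension one and for generalized linear models. Parts (a) and (b) then hold with $\beta_0$ in place of $\beta$ (Appendix B.1). Such examples therefore cannot exhibit the full bias.

### 2.3 Extension to differentially private SGD

Suppose each step averages any number of individually clipped gradients, or uses $\Phi$ itself, and adds independent centered noise with second moment $\sigma_{\rm DP}^2$. The mean of the update is unchanged, and averaging does not increase its second moment.

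Theorems 2.4 and 3.1(b) then hold with $\eta\sigma^2$ replaced by $\eta(\sigma^2+\sigma_{\rm DP}^2)$. In particular, an aggregate method attains the floor of Theorem 2.1.

## 3 Strongly Convex Functions

Now let $f$ be $\mu$-strongly convex. The individual losses are still only convex. Define

$$\kappa:=L/\mu,\qquad c_\star:=\min\big\{\kappa\sigma,\ (\kappa\sigma^2LR)^{1/3}\big\}.$$

**Theorem 3.1 (Critical threshold).**

*(a) If $\kappa\ge6144$ and $c\le c_\star/6144$, every aggregate method has $\mathbb E\|\hat x-x^\star\|\ge R$ on some problem.*

*(b) If $c\ge20c_\star$ and $\eta\le1/(4L)$, clipped SGD with projection satisfies*

$$\mathbb E\|\bar x_T-x^\star\|=O\Big(\frac{\sigma^2}{\mu c}+\sqrt\delta+\frac{L\delta}{c}\Big),\qquad\delta:=\frac{R^2}{\eta\mu T}+\frac{\eta\sigma^2}{\mu}.$$

*The projection can be omitted if $c\ge20\kappa\sigma$.*

*(c) For $\kappa\ge12$ and any $c$, every clipped-oracle method has $\mathbb E\|\hat x-x^\star\|\ge\min\{R,\sigma^2/(12\mu c)\}$ on some problem.*

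**Comparison to prior work.** Under a uniform variance bound, changing $c$ by a constant factor changes the bias by a constant factor. Here, take $LR\ge\kappa^2\sigma$, so that $c_\star=\kappa\sigma$. Just below this scale, no aggregate method improves on returning $x_0$, however large $R$ is. A constant factor higher, the error is $O(\sigma/L)$.

For the stability of clipped SGD we can give the exact constant.

**Theorem 3.2 (Stability).** *Let $\kappa>2$, and consider (1) without projection.*

*(a) If $c<\kappa\sigma/2$, there are a planar problem and a starting point for which $\|x_t\|\to\infty$ with probability tending to one as $\eta\to0$.*

*(b) If $c>\kappa\sigma/2$, then for every problem, starting point and step-size,*

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|x_t-x^\star\|\le\frac{c(c+\sigma)/L+\eta c^2/2}{c/\kappa-\sigma/2}.$$

## 4 Reducing the Bias by Repeating Samples

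For $\sigma\le c\le LR$, the ratio $\beta/\beta_0$ has order $\min\{LR/c,c/\sigma\}$. This can be as large as $\sqrt{LR/\sigma}$. We now show that the smaller floor is attainable.

Let $\gamma=1/(2L)$ and $K=\lceil1+2LR/c\rceil$. One iteration from $x_t$ is as follows.

1. Draw a sample $\xi$ and set $y_0=x_t$.
2. For $k=0,1,\dots$, query $g_k=\mathrm{clip}_c(\nabla f_\xi(y_k))$ and set $y_{k+1}=y_k-\gamma g_k$. Stop once $\|g_k\|<c$ or $K$ queries have been made.
3. Let $G$ be the sum of all the $g_k$. Set $x_{t+1}=x_t-\eta G$, with projection.

If the first gradient has norm below $c$, this is an ordinary SGD step.

**Theorem 4.1 (Optimal bias).** *For $\eta\le1/(8L)$, this method makes at most $2\Lambda$ queries per iteration and satisfies*

$$\mathbb Ef(\bar x_T)-f^\star=O\Big(R\beta_0+\frac{R^2}{\eta T}+\eta\sigma^2\Big).$$

*Proof sketch.* Repetition gives a typical sample a total weight $S\ge1$. Overweighting its noise costs an amount linear in $S$. Convexity shows that the local iterates move a distance of order at least $\gamma cS$, which gives a gain quadratic in $S$. The net cost is therefore quadratic in the noise. See Appendix B.3. ∎

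**Corollary 4.2 (Strongly convex case).** *There is a universal constant $C$ such that, if $c\ge C\sqrt\kappa\,\sigma>0$, restarts of this method reach distance $O(\sigma^2/(\mu c))$ with any prescribed probability below one. If $\kappa\ge2$ and $c\le\sigma\sqrt{\kappa/2}$, every clipped-oracle method has $\mathbb E\|\hat x-x^\star\|\ge R$ on some problem.*

These results concern the information contained in clipped gradients. The sum $G$ can have norm above $c$, so we claim no improvement in privacy.

## 5 Conclusion

When the variance is bounded only at the optimum, the clipping bias depends on the initial distance, and strong convexity alone does not keep it bounded. We found its order for clipped SGD, for all methods that see only the mean clipped gradient, and for all methods that use clipped gradients.

Our optimal method queries one sample at several points. We do not know whether polynomially many queries can reach the floor $R\beta_0$ when every query uses a fresh sample.

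## A Implications of convexity and smoothness

A convex $L$-smooth function $\phi$ satisfies (Nesterov, 2018, Theorem 2.1.5)

$$0\le\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle\le\tfrac L2\|y-x\|^2, \tag{4}$$

$$\|\nabla\phi(x)-\nabla\phi(y)\|^2\le L\langle\nabla\phi(x)-\nabla\phi(y),x-y\rangle. \tag{5}$$

If $\phi\ge0$, then (4) also gives $\|\nabla\phi\|^2\le2L\phi$.

For a point $x$, we write

$$u=x-x^\star,\qquad r=\|u\|,\qquad a=\nabla f_\xi(x^\star),\qquad h=\nabla f_\xi(x)-a.$$

Then $\mathbb Ea=0$, $\mathbb Eh=\nabla f(x)$, and $\|h\|^2/L\le\langle h,u\rangle\le Lr^2$. We also set

$$\alpha=\min\Big\{1,\frac c{\|a+h\|}\Big\},\quad P=\mathbb E[\alpha\langle h,u\rangle]\ge0,\quad\Lambda_r=1+\frac{Lr}c,\quad b_r=\min\Big\{\sigma,\frac{\Lambda_r\sigma^2}c\Big\}.$$

Note that $\beta=\min\{LR,\Lambda b_R\}$.

**Lemma A.1.** *For $\eta\le1/(4L)$, one step of clipped SGD from $x$ to $x^+$, with or without projection, satisfies*

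$$\mathbb E\|x^+-x^\star\|^2\le r^2-\frac{\eta}{2\Lambda_r}\langle\nabla f(x),u\rangle+\frac52\eta rb_r+2\eta^2\sigma^2. \tag{6}$$

*Proof.* First,

$$\mathbb E\|\alpha(a+h)\|^2\le\mathbb E[\alpha\|a+h\|^2]\le2LP+2\sigma^2. \tag{7}$$

Second, $\mathbb Ea=0$ and Cauchy–Schwarz give

$$\langle\Phi(x),u\rangle=P-\mathbb E[(1-\alpha)\langle a,u\rangle]\ge P-\sigma r\sqrt{\mathbb E(1-\alpha)^2}.$$

When $\alpha<1$ we have $c=\alpha\|a+h\|\le\alpha\|h\|+\|a\|$. Hence $1-\alpha\le\min\{1,(\alpha\|h\|+\|a\|)/c\}$ always. By Minkowski's inequality, the square root is at most $\min\{1,(\sqrt{LP}+\sigma)/c\}$. Since $\sigma r\sqrt{LP}/c\le P/2+L\sigma^2r^2/(2c^2)$, we obtain

$$\langle\Phi(x),u\rangle\ge P/2-rb_r. \tag{8}$$

Third, $\alpha\ge1/\Lambda_r$ whenever $\|a\|\le c$. Therefore

$$P\ge\frac{\langle\nabla f(x),u\rangle-Lr^2\Pr(\|a\|>c)}{\Lambda_r}\ge\frac{\langle\nabla f(x),u\rangle}{\Lambda_r}-rb_r. \tag{9}$$

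The last step uses $Lr/\Lambda_r\le c$ and $c\Pr(\|a\|>c)\le\min\{\sigma,\sigma^2/c\}$.

Projection does not increase the distance to $x^\star$. Expanding the square and using (7), (8) and $2\eta L\le1/2$ gives

$$\mathbb E\|x^+-x^\star\|^2\le r^2-\tfrac\eta2P+2\eta rb_r+2\eta^2\sigma^2.$$

Now apply (9). ∎

## B Convergence proofs

### B.1 Convex case (Theorem 2.4)

If $\beta=LR$, all three claims follow from smoothness of $f$. Assume therefore that $\beta=\Lambda b_R<LR$, which forces $\sigma\le c$.

For $r\le2R$ we have $\Lambda_r\le2\Lambda$ and $b_r\le2b_R$. By convexity, (6) becomes

$$\mathbb E\|x^+-x^\star\|^2\le r^2-\frac\eta{4\Lambda}(f(x)-f^\star)+10\eta Rb_R+2\eta^2\sigma^2. \tag{10}$$

**(a)** With projection, $r_t:=\|x_t-x^\star\|\le2R$ for all $t$. Sum (10) over $t<T$ and apply Jensen's inequality.

**(b)** Put $\varepsilon=4\Lambda\big(4R^2/(\eta T)+10Rb_R+2\eta\sigma^2\big)$. Let $\tau$ be the first time at which $f(x_t)-f^\star\le\varepsilon$ or $r_t>2R$. By (10),

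$$r_{t\wedge\tau}^2+4R^2(t\wedge\tau)/T$$

is a nonnegative supermartingale with initial value at most $R^2$. If no $t<T$ has $f(x_t)-f^\star\le\varepsilon$, its value at time $T$ is at least $4R^2$. By Markov's inequality, this has probability at most $1/4$.

**(c)** If $\Phi(x)=0$, then (8) gives $P\le2Rb_R$. Also $\nabla f(x)=\mathbb E[(1-\alpha)(a+h)]$, and $\|a+h\|=\alpha\|a+h\|^2/c$ when $\alpha<1$. By (7) and $\sigma^2/c\le b_R$,

$$\|\nabla f(x)\|\le(2LP+2\sigma^2)/c\le4\Lambda b_R. \qquad∎$$

**Collinear gradients.** If $a$ and $h$ lie on one line through the origin, then $\mathrm{clip}_c(a+h)=\mathrm{clip}_c(a)+\alpha'h$ for some $\alpha'\in[0,1]$. When $\|a\|\le c/2$, we can take $\alpha'\ge1/(2\Lambda_r)$. Moreover, $\|\mathbb E\,\mathrm{clip}_c(a)\|\le\mathbb E(\|a\|-c)_+\le\sigma^2/c$.

With $P'=\mathbb E[\alpha'\langle h,u\rangle]$, the second moment is at most $2LP'+2\sigma^2$, and

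$$\langle\Phi(x),u\rangle\ge P'-\frac{r\sigma^2}c,\qquad P'\ge\frac{\langle\nabla f(x),u\rangle}{2\Lambda_r}-\frac{2r\sigma^2}c.$$

Thus (6) holds with $b_r$ replaced by $2\sigma^2/c$. This gives (a) and (b) with $\beta_0$.

### B.2 Strongly convex case (Theorems 3.1(b) and 3.2(b))

Here $\langle\nabla f(x),u\rangle\ge\mu r^2$.

*Proof of Theorem 3.1(b).* We claim that

$$\frac52rb_r\le\frac{\mu r^2}{4\Lambda_r}+\frac{50\sigma^4}{\mu c^2} \tag{11}$$

for $r\le2R$, and for all $r$ if $c\ge20\kappa\sigma$.

If $Lr\le c$, then $\Lambda_r\le2$. The left side is at most $5r\sigma^2/c\le\mu r^2/8+50\sigma^4/(\mu c^2)$, as required.

If $Lr>c$, then $\Lambda_r\le2Lr/c$, so $\mu r^2/(4\Lambda_r)\ge cr/(8\kappa)$. It suffices to show $b_r\le c/(20\kappa)$. If $c\ge20\kappa\sigma$, this follows from $b_r\le\sigma$. Otherwise $c^3\ge8000\kappa\sigma^2LR$, and it follows from $b_r\le4LR\sigma^2/c^2$.

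Insert (11) into (6) and sum over $t$:

$$\frac1T\sum_{t<T}\mathbb E\frac{r_t^2}{1+Lr_t/c}\le\Delta:=8\delta+\frac{200\sigma^4}{\mu^2c^2}.$$

The function $r\mapsto r^2/(1+Lr/c)$ is convex. Hence $\bar r=\frac1T\sum_{t<T}\mathbb Er_t$ satisfies $\bar r^2\le\Delta(1+L\bar r/c)$, and so $\bar r\le\sqrt\Delta+L\Delta/c$.

If $c^2\ge\kappa\sigma^2$, then $L\sigma^4/(\mu^2c^3)\le\sigma^2/(\mu c)$, and the result follows. If $c^2<\kappa\sigma^2$, the hypothesis gives $c^3\ge\kappa\sigma^2LR$. Then $LR<c<\kappa\sigma^2/c$, and projection alone ensures $r_t\le2R\le2\sigma^2/(\mu c)$. ∎

*Proof of Theorem 3.2(b).* For $r>0$,

$$\alpha\ge\frac c{Lr+c+\|a\|}\ge\frac c{Lr}-\frac{c(c+\|a\|)}{L^2r^2}.$$

Since $0\le\langle h,u\rangle\le Lr^2$, this gives $P\ge cr/\kappa-c(c+\sigma)/L$. Since $\mathbb Ea=0$, we also have $\mathbb E[\alpha\langle a,u\rangle]\ge-\frac12\mathbb E|\langle a,u\rangle|\ge-\sigma r/2$. Therefore

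$$\mathbb E\|x^+-x^\star\|^2\le r^2-2\eta\Big(\frac c\kappa-\frac\sigma2\Big)r+\frac{2\eta c(c+\sigma)}L+\eta^2c^2.$$

This also holds at $r=0$. Sum over $t$. ∎

### B.3 Repeated samples (Theorem 4.1 and Corollary 4.2)

Fix a sample $\xi$ and a point $x$ with $r\le2R$. Define

$$D(y)=f_\xi(y)-f_\xi(x^\star)-\langle a,y-x^\star\rangle.$$

This function is convex, nonnegative and $L$-smooth, and $\mathbb ED(x)=f(x)-f^\star$. We prove that

$$\langle G-a,u\rangle-\frac\eta2\|G\|^2\ge\frac14D(x)-3000\|a\|^2\Big(\eta+\frac{\Lambda R}c\Big). \tag{12}$$

**Case 1: $\|\nabla f_\xi(x)\|<c$.** Then $G=a+h$. Inequality (12) follows from

$$\langle h,u\rangle\ge\frac{D(x)}2+\frac{\|h\|^2}{2L},\qquad\frac\eta2\|G\|^2\le\frac{\|h\|^2}{8L}+\eta\|a\|^2.$$

**Case 2: $\|a\|>c/24$.** We have $\|G\|\le Kc\le2\Lambda c$, $D(x)\le2LR^2$ and $LR^2\le\Lambda cR$. Also $\frac\eta2\|G\|^2\le4\eta c^2+LR^2/2$. Thus

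$$|\langle G-a,u\rangle|+\tfrac\eta2\|G\|^2+\tfrac14D(x)\le5\Lambda cR+2R\|a\|+4\eta c^2.$$

Using $c<24\|a\|$ gives (12).

**Case 3: $\|\nabla f_\xi(x)\|\ge c$ and $\|a\|\le c/24$.** Let $n\ge2$ be the number of queries. Write $\nabla_k=\nabla f_\xi(y_k)$, $g_k=\alpha_k\nabla_k$ and $S=\sum_{k<n}\alpha_k$. The local iterates are gradient descent with step-sizes $\gamma_k=\gamma\alpha_k\le1/(2L)$, and $y_n=x-\gamma G$.

By the stopping rule, $\|\nabla_k\|\ge c$ for $k\le n-2$. By smoothness, $\|\nabla_{n-1}\|\ge c/2$.

Next, $S\ge1$. This is clear if $\|g_{n-1}\|<c$, since then $\alpha_{n-1}=1$. Otherwise $n=K$. By (5),

$$\|\nabla_{k+1}\|^2\le\|\nabla_k\|^2+\Big(1-\frac2{L\gamma_k}\Big)\|\nabla_{k+1}-\nabla_k\|^2\le\|\nabla_k\|^2.$$

Hence $\alpha_k\ge c/\|\nabla_0\|\ge c/(c+2LR)\ge1/K$ for every $k$.

For any point $y$, (4) gives

$$\|y_k-y\|^2-\|y_{k+1}-y\|^2\ge2\gamma_k\big(f_\xi(y_k)-f_\xi(y)\big)-\gamma_k^2\|\nabla_k\|^2,$$

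$$f_\xi(y_k)-f_\xi(y_n)\ge\frac34\sum_{j=k}^{n-1}\gamma_j\|\nabla_j\|^2.$$

Sum the first inequality over $k$ and insert the second. The terms containing gradient norms add up to

$$\frac12\sum_k\gamma_k^2\|\nabla_k\|^2+\frac32\sum_{k<j}\gamma_k\gamma_j\|\nabla_j\|^2\ge\frac{c^2}8(\gamma S)^2.$$

We obtain a discrete form of a classical estimate for convex gradient flows (Brézis, 1973):

$$\|x-y\|^2-\|y_n-y\|^2\ge2\gamma S\big(f_\xi(y_n)-f_\xi(y)\big)+\frac{c^2}8(\gamma S)^2.$$

Taking $y=y_n$ gives $S\le3\|G\|/c$. Taking $y=x^\star$ gives

$$\langle G,u\rangle\ge\tfrac\gamma2\|G\|^2+S\big(D(y_n)+\langle a,u-\gamma G\rangle\big).$$

Using $1\le S\le3\|G\|/c$, then $\|a\|\le c/24$ and Young's inequality,

$$\begin{aligned}\langle G-a,u\rangle&\ge\frac\gamma2\|G\|^2+D(y_n)-\frac{3\|G\|\|a\|}c\big(r+\gamma\|G\|\big)\\&\ge\frac\gamma4\|G\|^2+D(y_n)-\frac{36Lr^2\|a\|^2}{c^2}.\end{aligned}$$

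Finally, (4) and $\|\nabla D\|^2\le2LD$ give $D(x)\le2D(y_n)+\frac\gamma2\|G\|^2$. Therefore

$$\langle G-a,u\rangle\ge\frac14D(x)+\frac{\|G\|^2}{16L}-\frac{144\Lambda R}c\|a\|^2,$$

which implies (12).

**Combining the cases.** Take expectations in (12) and use $\mathbb Ea=0$:

$$\mathbb E\|x^+-x^\star\|^2\le r^2-\frac\eta2(f(x)-f^\star)+6000\,\eta\sigma^2\Big(\eta+\frac{\Lambda R}c\Big).$$

Summing over $t$ proves Theorem 4.1 when $\beta_0=\Lambda\sigma^2/c$. When $\beta_0=LR$, the theorem follows from smoothness. ∎

**Restarts.** Suppose $c\ge C\sqrt\kappa\,\sigma$ and $R\ge C\sigma^2/(\mu c)$. Then $R\beta_0\le\mu R^2(C^{-1}+C^{-2})$. For $C$ large, $\eta$ small and $T$ large, Theorem 4.1 gives $\mathbb E\|\bar x_T-x^\star\|^2\le R^2/144$. One run thus ends within $R/6$ of $x^\star$ with probability at least $3/4$.

We amplify this by the majority rule of Nemirovski and Yudin (1983). Among $N$ independent runs, more than half succeed, except with probability at most $e^{-N/8}$. On that event some output lies within $R/3$ of more than half of the outputs, and any such output lies within $R/2$ of $x^\star$.

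Restart there with radius $R/2$, and continue until $R<C\sigma^2/(\mu c)$. A union bound over the stages proves the first claim of Corollary 4.2. ∎

## C Lower bounds

We specify losses by their gradients. If $v$ is a unit vector and $\psi$ is nondecreasing and $L$-Lipschitz, then $\psi(\langle v,x\rangle)v$ is the gradient of a convex $L$-smooth function. So is $\mathrm{clip}_c(L(x-z))$, which comes from a Huber function. Adding a constant vector preserves both properties.

Inequality (2) follows by the usual two-point argument. The output has the same law on both problems, and $\|\hat x-z\|+\|\hat x+z\|\ge2R$. So on one problem its expected distance to the minimizer is at least $R$. Strong convexity and Jensen's inequality give the other two bounds.

### C.1 Clipped-oracle methods (Theorem 2.2)

**Small $c$.** Let $q=\frac12\min\{1,\sigma^2/c^2\}$ and $R'=R+c/L$. Two losses have probability $q$ each, and the remaining loss is zero. The gradients of the two losses are

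$$\text{first problem: }\ L(x+R'),\quad\mathrm{clip}_c(L(x-R'));$$

$$\text{second problem: }\ \mathrm{clip}_c(L(x+R')),\quad L(x-R').$$

The clipped gradients agree. The minimizers are $-R$ and $R$, where the two gradients equal $c$ and $-c$. The variance there is $2qc^2\le\sigma^2$. Both objectives are $qL$-strongly convex, and $qL\ge\beta_0/(4R)$ if $c\le LR$.

This pair is valid for every $R$. If $\kappa\ge2$ and $c\le\sigma\sqrt{\kappa/2}$, then $qL\ge\mu$. This proves the second claim of Corollary 4.2.

**Large $c$.** For $c>LR$ we use rare large gradients, as in the examples of Koloskova et al. (2023). Let $p=\frac16\min\{\sigma^2/c^2,LR/c\}\le\frac16$ and $\mu'=pc/R\le L/6$.

With probability $1-2p$, the gradient is $\mu'x/(1-2p)$. Two more losses have probability $p$ each. Their gradients are the constants $(2c,-c)$ in the first problem and $(c,-2c)$ in the second.

The clipped gradients agree, and $f'(x)=\mu'(x\pm R)$. The variance at the minimizer is $5pc^2+p^2c^2/(1-2p)\le\sigma^2$. Since $\Lambda\le2$, we have $\mu'\ge\beta_0/(12R)$. ∎

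**Proof of (3).** In the first construction, replace the two pairs of gradients by

$$\big(ce^{L_1(x+R)_+/2},\ -c\big)\qquad\text{and}\qquad\big(c,\ -ce^{L_1(R-x)_+/2}\big).$$

The losses are convex. They are $(0,L_1)$-smooth because $e^{t/2}-1\le t$ on $[0,1]$. The clipped gradients equal $(c,-c)$ in both problems, and $-R$ and $R$ are minimizers with variance $2qc^2$.

We have $|f'(x)|\ge qc(e^{L_1R/2}-1)$ for $x\ge0$ in the first problem, and for $x\le0$ in the second. The output lies in one of these half-lines with probability at least $1/2$. ∎

### C.2 Aggregate methods (Theorem 2.1)

If $c>LR/96$, then $\beta\le97\beta_0$ and Theorem 2.2 suffices. Assume $c\le LR/96$.

**Parameters.** Let $z=Re_1$ and

$$\ell=\frac cL,\quad\theta=\frac{3\ell}R\le\frac1{32},\quad\omega=\sqrt{1-\theta^2},\quad v_\pm=(\theta,\pm\omega),\quad w_\pm=(\omega,\mp\theta).$$

Each pair $(v_\pm,w_\pm)$ is orthonormal. Put

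$$s=\max\Big\{\frac{48c^2}{LR},\ \min\Big\{\sigma,\frac c2\Big\}\Big\},\qquad p=\frac18\min\Big\{1,\frac{\sigma^2}{s^2}\Big\}. \tag{13}$$

Then $16c\theta\le s\le c/2$. If $s=\min\{\sigma,c/2\}$, then $ps=s/8$. Otherwise $s>\sigma$ and $ps=\sigma^2LR/(384c^2)$. In both cases, using $\Lambda\le2LR/c$,

$$\frac{ps}c\ge\frac1{384}\min\Big\{1,\frac\sigma c,\frac{\sigma^2LR}{c^3}\Big\}\ge\frac\beta{1536LR}. \tag{14}$$

**Profiles.** Let $\chi$ be the continuous function equal to $1$ for $t\le-2\ell$, equal to $1/2$ for $t\ge2\ell$, and affine in between. Then $\chi-3/4$ is odd.

Let $\rho$ be the continuous function that vanishes for $t\le-3\ell$, is affine on $[-3\ell,-2\ell]$, and satisfies

$$\rho(t)=\sqrt{c^2/\chi(t)^2-s^2}\qquad\text{for }t\ge-2\ell.$$

Set $m=\chi\rho$. By construction, for all $t$,

$$\mathrm{clip}_c\big(sw_\pm+\rho(t)v_\pm\big)=s\chi(t)w_\pm+m(t)v_\pm. \tag{15}$$

For $t\ge-2\ell$ we have $m=\sqrt{c^2-s^2\chi^2}\ge c/2$. Both $\rho$ and $m$ are nondecreasing, and $m$ equals a constant $\bar m\le c$ for $t\ge2\ell$.

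Both are also $L$-Lipschitz. The affine part of $\rho$ has slope at most $c/\ell=L$. On $(-2\ell,2\ell)$ we have $\rho'=c^2/(8\ell\chi^2m)\le L$. The claim for $m$ follows from (15), since clipping is nonexpansive.

**Losses.** Define

$$\lambda=p\big(\tfrac32s\omega+2\bar m\theta\big),\qquad q=\frac{2ps\omega-\lambda}c=\frac pc\Big(\frac{s\omega}2-2\bar m\theta\Big),\qquad p_6=1-4p-q.$$

Since $\omega\ge3/4$ and $2\bar m\theta\le s/8$,

$$\frac{ps}{4c}\le q\le\frac{ps}{2c}\le\frac1{32},\qquad p_6\ge\frac{15}{32}.$$

With $t_\pm=\langle v_\pm,x\rangle$, the six losses are as follows. The last column uses $t_\pm=-3\ell$ at $x=-z$.

| Probability | Gradient at $x$ | Gradient at $-z$ |
|---|---|---|
| $p$ for each sign | $sw_\pm+\rho(t_\pm)v_\pm$ | $sw_\pm$ |
| $p$ for each sign | $(\bar m-m(-t_\pm))v_\pm$ | $0$ |
| $q$ | $L(x+z)$ | $0$ |
| $p_6$ | $\big(q\,\mathrm{clip}_c(L(x-z))-\lambda e_1\big)/p_6$ | $-2ps\omega\,e_1/p_6$ |

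All six are convex and $L$-smooth. Since $w_++w_-=2\omega e_1$, the mean gradient at $-z$ is zero. Its second moment is

$$2ps^2+4p^2s^2\omega^2/p_6\le4ps^2\le\sigma^2.$$

The quadratic loss makes $f$ strongly convex with modulus $qL$, and $qL\ge\beta/(6144R)$ by (14).

**The mean clipped gradient is odd.** The gradients in the second row have norm at most $\bar m\le c$. The gradient in the last row has norm at most $(qc+\lambda)/p_6=2ps\omega/p_6<c$. Clipping does not change any of them. Moreover,

$$p\sum_\pm\big(\tfrac34sw_\pm+\bar mv_\pm\big)=\lambda e_1.$$

Together with (15), this gives

$$\begin{aligned}\Phi(x)={}&p\sum_\pm\Big[s\big(\chi(t_\pm)-\tfrac34\big)w_\pm+\big(m(t_\pm)-m(-t_\pm)\big)v_\pm\Big]\\&+q\big[\mathrm{clip}_c(L(x+z))+\mathrm{clip}_c(L(x-z))\big].\end{aligned}$$

Each bracket is odd in $x$. The reflected problem, with losses $x\mapsto f_\xi(-x)$, has minimizer $z$ and mean clipped gradient $-\Phi(-x)=\Phi(x)$. ∎

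*Proof of Theorem 3.1(a) and (c).* Since $\Lambda\ge LR/c$, the hypotheses of (a) give

$$\frac\beta{LR}\ge\min\Big\{1,\frac\sigma c,\frac{\sigma^2LR}{c^3}\Big\}\ge\frac{6144}\kappa.$$

The problems of Theorem 2.1 are then $\mu$-strongly convex.

For (c), apply Theorem 2.2 with radius $R'=\min\{R,\sigma^2/(12\mu c)\}$. Its modulus is at least $\min\{L/12,\sigma^2/(12cR')\}\ge\mu$. ∎

### C.3 Divergence of clipped SGD (Theorems 2.3 and 3.2(a))

Take parameters $0<q\le p\le1/2$, $0<s\le c$, $M>0$ and $\theta\in(0,1)$. Let $v_\pm=(\theta,\pm\sqrt{1-\theta^2})$, and consider these four losses.

| Probability | Gradient at $x$ |
|---|---|
| $1-p$ | $-\frac{ps}{1-p}e_1$ |
| $q$ | $se_1+Lx$ |
| $(p-q)/2$ for each sign | $se_1+\mathrm{clip}_M(L\langle v_\pm,x\rangle)v_\pm$ |

The objective is $qL$-strongly convex. Its minimizer is $0$, where the variance is $ps^2/(1-p)$. We denote coordinates by superscripts.

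**Lemma C.1.** *Suppose $\nu:=ps-qc-pc(s/M+\theta)>0$, and start (1) at $Re_1$ with $R=2M/(L\theta)$. With probability tending to one as $\eta\to0$,*

$$x_t^{(1)}\ge\tfrac34R+\tfrac12\eta\nu t\qquad\text{for all }t. \tag{16}$$

*Proof.* Let $\tau$ be the first exit time from the cone $\{\theta x^{(1)}-|x^{(2)}|\ge\theta R/2\}$. In this cone, the gradients in the last row equal $se_1+Mv_\pm$. Their norm is at least $M$. After clipping, their first coordinates are at most $c(s/M+\theta)$, and their second coordinates are opposite.

For $t<\tau$ it follows that $x_{t+1}^{(1)}\ge x_t^{(1)}+\eta Y_t$. Here $Y_t$ equals $ps/(1-p)$, $-c$ or $-c(s/M+\theta)$, according to the row drawn. The $Y_t$ are i.i.d. with mean at least $\nu$.

By the strong law of large numbers, $\inf_t\sum_{k<t}(Y_k-\nu/2)$ is finite almost surely. The event $\mathcal E$ that it is at least $-R/(4\eta)$ therefore has probability tending to one. On $\mathcal E$, (16) holds for all $t\le\tau$.

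In the cone we have $x^{(2)}\Phi^{(2)}(x)\ge0$, because only the quadratic loss contributes to $\Phi^{(2)}$. So $(x_t^{(2)})^2$ grows in conditional expectation by at most $\eta^2c^2$ per step. With $d_t=R/4+\eta\nu t/2$, the process

$$Z_t=\frac{(x_t^{(2)})^2}{d_t^2}+\sum_{k>t}\frac{\eta^2c^2}{d_k^2},$$

stopped at $\tau$, is a nonnegative supermartingale. It starts from $Z_0\le8\eta c^2/(\nu R)$.

On $\mathcal E\cap\{\tau<\infty\}$ we have $|x_\tau^{(2)}|>\theta d_\tau$, so $Z_\tau>\theta^2$. By the maximal inequality, this event has probability at most $Z_0/\theta^2$, which tends to zero. ∎

*Proof of Theorem 2.3.* Take $s$ and $p$ from (13), and set $q=ps/(4c)$, $M=4c$ and $\theta=8c/(LR)$. The variance is at most $\sigma^2$, and the starting distance is $R$. Since $c\theta\le s/6$, we have $\nu\ge ps/3>0$.

By (16), the iterates diverge and $f(x_t)-f^\star\ge\frac9{32}qLR^2$ for all $t$. This is $\Omega(R\beta)$ by (14). ∎

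*Proof of Theorem 3.2(a).* Take $p=1/2$, $q=1/\kappa$ and $s=\min\{\sigma,c\}$. The variance is $s^2\le\sigma^2$, and $f$ is $\mu$-strongly convex. Since $\kappa>2$ and $c<\kappa\sigma/2$, we have $ps-qc>0$. Hence $\nu>0$ for $M$ large and $\theta$ small, and Lemma C.1 applies. ∎
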